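# Coordination Control of Discrete Event Systems over Attacked Links: Recovery by Coding and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordination control is studied when a coordinator sends encoded messages to local supervisors over one-way links under static ALTER attacks. The goal is to recover the large language of the monolithic closed loop. For finite attack languages, this is possible for every plant if and only if some link symbol cannot be deleted. A necessary and sufficient condition is also derived for finite-state implementations.

The main result is a dichotomy. Fix a fully observed plant whose controllable events are not shared, and a closed, regular, controllable specification. Let only the links be attacked. Then either a finite-state solution exists for all finite attack languages with a non-deletable symbol, or its existence is undecidable with the attack languages as the only input. The second case occurs for a plant with two states. In that case, the problem remains undecidable with unlimited memory and bounded messages. For regular attack languages, it is undecidable with no restriction on memory or messages, and solutions may exist although none is computable. Two examples illustrate the results.

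## 1 Introduction

A monolithic supervisor of a discrete event system sees all observable events and decides on all controllable ones [1]. Coordination control divides this work among local supervisors [2]. When their own observations do not suffice, further events are communicated to them. Without attacks, enough communication always restores the monolithic closed loop.

Wang, Komenda and Lin [3] study coordination control under cyber attacks (CA). They use the ALTER model [4], in which an attacker replaces an event by any string of its attack language. The closed loop is described by its large language, an upper bound on what can happen under attack. They design local supervisors and leave open when these give the same closed loop as the monolithic supervisor. Later work on the model treats CA-observability [5] and deterministic control [6].

Under attacks, communicating more events need not help, because the communicated events are attacked too. However, a coordinator need not forward events unchanged. Communicating supervisors may send other data [7], and a code may expose the attacker's changes. We therefore ask a more basic form of the question in [3]: against which attacks can *any* encoding recover the monolithic closed loop? We assume that the coordinator has the monolithic observation, that links are one-way and without delay, and that attacks on them are static.

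We first obtain positive answers. For finite attack languages, recovery is possible for all plants exactly when some link symbol cannot be deleted (Theorem 1). For regular attack languages, we characterize finite-state recovery by cyclic codes (Theorem 2). For optional, bounded insertions, deletions and replacements on at least two symbols, one non-deletable symbol already gives finite-state recovery (Corollary 1).

Our main result shows that no effective criterion exists for general attack languages. It concerns fully observed plants with unshared controllable events and attacks on the links only. If a local decision must be reversed only boundedly often between two local events, one non-deletable symbol gives a finite-state solution for all finite attack languages (Theorem 4). For *every* other fixed plant and closed, regular, controllable specification, solvability is undecidable (Theorem 5). This holds even for attacks that never delete a symbol. Moreover, one attack with regular attack languages can be defeated, but only by a noncomputable coordinator (Theorem 6).

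The undecidability results for decentralized control in [8, 9, 10] take the plant and specification as input. Here both are fixed, and the attack model has no states. Uncomputability is also known for the capacity of channels with memory [11]. Our proof builds on two earlier ideas. One is the encoding of tilings by pairs of sequences, due to Aanderaa and Lewis [12] (see also [13]). We prove the variant that we need. The other is to store a state in the offset of a factorization, as in the work of Karhumäki and Lisovik on finite substitutions [14]. The new difficulty is that the coordinator chooses its input freely, and the supervisor may trust any output it likes. On a negative instance, the attacker must therefore be able to forge every long output, whatever format the coordinator uses.

Section 2 reviews the model. Section 3 defines coordination over attacked links and derives existence conditions. Section 4 designs finite-state solutions. Section 5 proves the undecidability results, and Section 6 gives examples.

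## 2 Supervisory Control under Cyber Attacks

### 2.1 Plant and monolithic supervisor

The plant $G=\|_i G_i$ is a synchronous product of finitely many deterministic finite automata over alphabets $\Sigma_i$. Let $\Sigma=\bigcup_i\Sigma_i$, and let $P_i:\Sigma^*\to\Sigma_i^*$ be the projections. The observable, controllable and uncontrollable events are $\Sigma_o$, $\Sigma_c$ and $\Sigma_{uc}$. As in [3], $\Phi^a(s)\subseteq\Sigma_o^*$ is the nonempty set of observations of $s$ under sensor attacks. The events with attackable actuators form $\Sigma_c^a\subseteq\Sigma_c$.

A monolithic supervisor is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ whose values, called controls, contain $\Sigma_{uc}$. Its *large language* $L_a(\mathcal S^a/G)$ contains $\varepsilon$. It contains $s\sigma$ exactly when it contains $s$, $s\sigma\in L(G)$, and
$$\sigma\in\Sigma_{uc}\cup\Sigma_c^a\ \ \vee\ \ (\exists w\in\Phi^a(s))\ \sigma\in\mathcal S(w).\tag{1}$$

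A map on strings is *finite-state* if a Moore machine computes it. The CA-supervisors of [3, 4] are finite-state. This includes those designed in [3] when CA-controllability or CA-observability fails.

### 2.2 Attacks on a link

A *link attack* $A$ consists of a finite alphabet $X$, disjoint from $\Sigma$, and a nonempty language $A_x\subseteq X^*$ for each $x\in X$. A transmitted string $x_1\cdots x_n$ may be received as any string of
$$A(x_1\cdots x_n)=A_{x_1}\cdots A_{x_n}.$$
We put $A(\varepsilon)=\{\varepsilon\}$ and extend $A$ to languages by union. This is the static ALTER model.

The attack is *finite* or *regular* if all $A_x$ are finite or regular, respectively. It is *optional* if $x\in A_x$ for all $x$. A symbol $x$ is *deletable* if $\varepsilon\in A_x$.

## 3 Coordination Control over Attacked Links

### 3.1 Coordination schemes

A *scheme* consists of a coordinator and local supervisors. The coordinator is a family of maps $C_i:\Sigma_o^*\to X^*$. It sends the message $C_i(w)$ to site $i$ when its observation becomes $w$. Messages arrive before the next event.

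Site $i$ sees its own observed events and the received link symbols, in order. Hence its possible views of $w=\sigma_1\cdots\sigma_n$ are
$$V_i(w)=A(C_i(\varepsilon))\,P_i(\sigma_1)\,A(C_i(\sigma_1))\cdots P_i(\sigma_n)\,A(C_i(w)).$$
The local supervisor $\mathcal S_i$ maps views to subsets of $\Sigma_i$ that contain $\Sigma_i\cap\Sigma_{uc}$. Forwarding coordinator events is the special case in which every message is empty or a copy of the last event.

The supervisors act in conjunction, as in [3]. The large language of the scheme is defined by replacing (1) with
$$\sigma\in\Sigma_{uc}\cup\Sigma_c^a\ \ \vee\ \ (\forall i:\sigma\in\Sigma_i)(\exists w\in\Phi^a(s))(\exists z\in V_i(w))\ \sigma\in\mathcal S_i(z).\tag{2}$$

**Definition 1.** A scheme *achieves* $K$ if its large language is $K$. It *recovers* $\mathcal S$ if it achieves $L_a(\mathcal S^a/G)$. It is *bounded* if its messages have bounded length. It is *finite-state* if all $C_i$ and $\mathcal S_i$ are finite-state.

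Every finite-state scheme is bounded.

**Proposition 1.** Suppose that, for all $i$ and $w$, every $z\in V_i(w)$ satisfies $\mathcal S_i(z)\subseteq\mathcal S(w)$, and some $z\in V_i(w)$ satisfies $\mathcal S_i(z)=\mathcal S(w)\cap\Sigma_i$. Then the scheme recovers $\mathcal S$.

*Proof:* An event of $\Sigma_i$ is enabled at some view in $V_i(w)$ if and only if it belongs to $\mathcal S(w)$. So (1) and (2) are equivalent. ∎

For an optional attack, we call such a scheme *faithful* if equality holds at the unaltered view. A faithful scheme makes the monolithic decisions while the links are left alone, and never enables more.

The following *counter plant of order $\ell$* will serve as a test. The automaton $G_1$ is a cycle of $\ell$ states on one uncontrollable event $t$. The automaton $G_2$ has one state, with controllable self-loops $c_0,\dots,c_{\ell-1}$. All events are observable, and only the links are attacked. The monolithic supervisor enables $c_j$ exactly when the number of occurrences of $t$ is $j$ modulo $\ell$.

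Let $x_n=C_2(\varepsilon)C_2(t)\cdots C_2(t^n)$. A scheme that recovers this supervisor satisfies
$$A(x_n)\not\subseteq\bigcup_{k\not\equiv n\ (\mathrm{mod}\ \ell)}A(x_k)\qquad\text{for all }n.\tag{3}$$
Indeed, $c_{n\bmod\ell}$ must be enabled at some view on the left and at none on the right.

### 3.2 Existence conditions

In all designs below, $\gamma_0,\dots,\gamma_{\ell-1}$ are the controls used by $\mathcal S$. A site *applies* $\gamma_j$ by issuing $\gamma_j\cap\Sigma_i$. When no control is prescribed, it enables only uncontrollable events.

**Theorem 1.** Let $A$ be finite. Every supervisor of every plant is recovered by some scheme if and only if some symbol is not deletable.

*Proof:* (IF) Let $a$ be non-deletable, and let $\Lambda$ be the maximal length in $A_a$. The coordinator keeps an integer $k$, initially $0$. At each observation $w$, including $\varepsilon$, it raises $k$ by the least nonnegative amount that gives $\gamma_{k\bmod\ell}=\mathcal S(w)$. It then sends copies of $a$ until $(\Lambda+1)^k$ have been sent in total.

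The number of symbols received lies between $(\Lambda+1)^k$ and $\Lambda(\Lambda+1)^k$, so it determines $k$. Each site applies $\gamma_{k\bmod\ell}$, and Proposition 1 holds.

(ONLY IF) If all symbols are deletable, then $A(x_0)\subseteq A(x_1)$ for the counter plant of order $2$. This contradicts (3). ∎

Geometrically growing runs are also used in codes for duplication channels [15]. Here they make the messages grow without bound, so we turn to finite-state schemes.

**Definition 2.** A *cyclic code of order $\ell$* consists of strings $y,z\in X^*$ and prefixes $z_0,\dots,z_{\ell-1}$ of $z$ such that the languages $W_j=yz^*z_j$ satisfy
$$(\forall j)(\forall x\in W_j)\quad A(x)\not\subseteq\bigcup_{k\ne j}A(W_k).$$

**Theorem 2.** Let $A$ be regular. Every finite-state supervisor of every plant is recovered by a finite-state scheme if and only if cyclic codes of all orders exist.

*Proof:* (IF) The coordinator transmits $yzzz\cdots$. When the current control is $\gamma_j$, it advances until the string sent so far belongs to $W_j$. A site applies $\gamma_j$ if the string of link symbols it has received lies in $A(W_j)$ and in no other $A(W_k)$. These languages are regular, so the scheme is finite-state. A site never applies a wrong control, and by Definition 2 it applies the right one at some view. Hence Proposition 1 holds.

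(ONLY IF) Take a finite-state scheme for the counter plant of order $\ell$. The messages $C_2(t^n)$ have some period $d$ from some index $n_0$ on. Choose $d$ and $n_0$ to be multiples of $\ell$. Define $y,z,z_j$ by
$$y=x_{n_0},\qquad yz=x_{n_0+d},\qquad yz_j=x_{n_0+j}.$$
Then $yz^kz_j=x_{n_0+kd+j}$, so (3) gives a cyclic code. ∎

## 4 Design of Finite-State Coordination Control

### 4.1 Designs for all plants

The first design needs only one pattern that the attacker cannot create from a repeated symbol.

**Theorem 3.** Let $A$ be finite and optional. Suppose that $a$ is not deletable and that some $f\in X^*$ is not a factor of any string in $A_a^*$. Then every finite-state supervisor is recovered by a faithful finite-state scheme.

*Proof:* Let $\Lambda$ bound the lengths of the strings in all $A_x$. Put $N_0=1$ and $N_{j+1}=\Lambda(N_j+|f|)$. At each observation with control $\gamma_k$, the coordinator sends
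$$a^{N_\ell}\,f\,a^{N_k}.$$
A site applies $\gamma_j$ if $j$ is the unique index such that the received link symbols end with $fa^{N_j}$.

Suppose that the last message encodes $\gamma_k$. Number the received positions backwards, starting with $1$. Positions $1,\dots,N_k$ lie in the image of the final block $a^{N_k}$. Positions $N_{k+1}+1,\dots,N_\ell$ lie in the image of the initial block $a^{N_\ell}$. Neither range can contain $f$.

A suffix $fa^{N_j}$ places $f$ within positions $N_j+1,\dots,N_{j+1}$. For $j\ne k$, these lie in one of the two ranges. Thus only $\gamma_k$ can be applied, and it is applied at the unaltered view. ∎

Call $A$ an *edit attack* if it is finite and optional, and every string in $A_x$ is empty, is a single symbol, or contains $x$. These three cases are deletions, replacements and bounded insertions.

**Corollary 1.** Let $A$ be an edit attack with $|X|\ge2$. Every finite-state supervisor of every plant is recovered by a finite-state scheme if and only if some symbol is not deletable.

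*Proof:* Necessity follows from (3), as in Theorem 1. For sufficiency, let $a$ be non-deletable, let $b\ne a$, and let $\Lambda$ be the maximal length in $A_a$.

If $b\notin A_a$, then $A_a$ contains no power of $b$. Hence $f=b^{2\Lambda}$ is not a factor of any string in $A_a^*$, and Theorem 3 applies.

If $b\in A_a$, then $b^n\in A(a^k)$ if and only if $k=n$. Hence $y=\varepsilon$, $z=a^\ell$, $z_j=a^j$ is a cyclic code, and Theorem 2 applies. ∎

In the last case the large language is recovered, but the scheme need not be faithful.

### 4.2 Specifications with bounded alternation

We now fix the plant and a specification $K$, and let the attack vary.

**Assumption 1.** All events are observable, and only the links are attacked. Each controllable event belongs to exactly one $\Sigma_i$. The language $K\subseteq L(G)$ is nonempty, closed, regular and controllable.

Under this assumption, a finite-state monolithic supervisor achieves $K$. A controllable event $c$ is *required* at $s\in K$ if $sc\in K$. It is *forbidden* at $s$ if $sc\in L(G)\setminus K$.

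**Definition 3.** An *alternation* for $c\in\Sigma_i\cap\Sigma_c$ is a chain of strings in $K$, each a prefix of the next and all with the same projection under $P_i$, at which $c$ is alternately required and forbidden. We say that $K$ has *bounded alternation* if the lengths of these chains are bounded.

Apply the pigeonhole principle to the product of $G$ and an automaton for $K$. It shows that alternation is unbounded exactly when there exist $i$, $c\in\Sigma_i\cap\Sigma_c$, $s\in K$ and $s',s''\in(\Sigma\setminus\Sigma_i)^*$ such that, for all $n\ge0$,
$$c\text{ is required at }s(s's'')^n\text{ and forbidden at }s(s's'')^ns'.\tag{4}$$
This can be checked by a graph search in polynomial time.

**Theorem 4.** Let Assumption 1 hold, and let $K$ have bounded alternation. For every finite link attack with a non-deletable symbol, a finite-state scheme achieves $K$.

*Proof:* The coordinator maintains a control for each site $i$. Initially, and after each event of $\Sigma_i$, this control consists of the local events that are not forbidden. After any other event, the coordinator adds the local events that are now required and removes those that are now forbidden.

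Between two events of $\Sigma_i$, the successive changes concerning one event form an alternation. So the control changes at most $B$ times in such a period, for some constant $B$.

Transmit the control by the code of Theorem 1. Restart $k$ and the symbol counts after each event of $\Sigma_i$, which both ends see. With $\ell$ possible controls, $k$ stays below $\ell(B+1)$, so the scheme is finite-state. The site always decodes correctly. Thus required events are enabled and forbidden events are disabled. Since $K$ is controllable, the large language is $K$. ∎

## 5 Coordination Control without Bounded Alternation

We show that the problem is undecidable for every specification that satisfies Assumption 1 and is not covered by Theorem 4. We first encode tilings by pairs of sequences, and then let a static attacker check the encoding.

### 5.1 Tilings and pairs of sequences

Put $p=17$ and $q=19$. These primes also name the horizontal and vertical directions. A *tiling system* consists of a finite set $T$, relations $H_p,H_q\subseteq T^2$, and subsets $I_p,I_q,F_p,F_q$ of $T$.

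A *tiling* of size $(h_p,h_q)\in\{1,2,\dots,\infty\}^2$ assigns a tile $\tau(i,j)\in T$ to all integers $0\le i<h_p$ and $0\le j<h_q$, subject to the following conditions.

- Horizontal neighbours are related by $H_p$, and vertical neighbours by $H_q$.
- The first column lies in $I_p$, and the first row in $I_q$.
- The last column, if there is one, lies in $F_p$. The last row, if there is one, lies in $F_q$.

We use three classical facts.

**(T1)** It is undecidable whether a tiling exists. With $I_p=I_q=T$ and $F_p=F_q=\emptyset$, this is the domino problem [16].

**(T2)** It is undecidable whether a finite tiling exists. This follows from the standard encoding of halting computations by tiled rectangles [17].

**(T3)** Some tiling system with $F_p=F_q=\emptyset$ has a tiling but no computable tiling. Myers [18] gives such a tile set for the plane. Folding the plane into four layers over one quadrant, with $I_p,I_q$ enforcing the matches across the axes, gives our form.

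A *checker* over an alphabet $U$ is a nondeterministic finite automaton with two heads. It has a start state and a distinct alarm state, and no transition leaves the alarm state. It reads a pair of sequences $(u,v)$ and may start at any positions $(i,j)$. A transition $(\alpha,e,e',\lambda,\beta)$, with $\lambda\in\{1,p,q\}$, applies in state $\alpha$ when $u_i=e$ and $v_j=e'$. It leads to state $\beta$ at positions $(i+1,j+\lambda)$.

A pair $u,v\in U^{\mathbb Z}$ is *compatible* if no run leads from the start state to the alarm.

**Lemma 1.** From a tiling system one can compute a checker with the following properties.

1. If a tiling exists, then a compatible pair exists. If the tiling is finite, both sequences can be chosen periodic.
2. If a compatible pair $(u,v)$ exists, then a tiling exists. If $u$ is periodic, then a finite tiling exists.

*Proof:* For $r\in\{p,q\}$, let $\nu_r(n)$ be the exponent of $r$ in the integer $n$, with $\nu_r(0)=\infty$. For $n\ne0$, let
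$$d_r(n)=n/r^{\nu_r(n)}\bmod r.$$
The function $d_r$ is multiplicative and nonzero.

*Step 1. The checker.* A letter of $U$ consists of a residue $\rho\in\mathbb Z_{pq}$, a tile, and an *$r$-digit* in $\mathbb Z_r$ for each $r$. If $r\nmid\rho$, the $r$-digit must be $\rho\bmod r$ and the tile must lie in $I_r$.

For $\lambda\in\{1,p,q\}$, a *$\lambda$-comparison* is a sequence $(u_{i+n},v_{j+\lambda n})_{n\in\mathbb Z}$, where $\lambda$ divides the residue of $v_j$. For each $r$, it gives digit pairs $(a_n,b_n)$. Here $a_n$ is the $r$-digit of the first letter, and $b_n$ is the $r$-digit of the second letter divided by $d_r(\lambda)$ in $\mathbb Z_r$.

A *mismatch* is a position with $a_n\ne b_n$. An *$r$-window* consists of six successive mismatches. A pair $(a,b)$ is *$\delta$-good* if $a\ne0$, $b\ne0$ and $b-a=\delta$. A window is *regular with slope $\delta$* if at least four of its pairs are $\delta$-good and each other pair has $b=\delta$ or $a=-\delta$. The slope is unique. Exchanging $a$ and $b$ preserves regularity.

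The rules are as follows, where $H_1$ denotes equality of tiles.

- **(R1)** The residues along $v$ increase by one.
- **(R2)** In a $\lambda$-comparison, every $r$-window is regular. One exception is allowed: $\lambda=r$, all six $b$'s are zero, and the six tiles of $u$ lie in $F_r$.
- **(R3)** Suppose that a position of a $\lambda$-comparison ends a regular $p$-window and a regular $q$-window, and is good for both slopes. Then its pair of tiles lies in $H_\lambda$.

A checker detects violations by guessing $\lambda$ and storing the last six mismatches for each prime. So the compatible pairs are exactly those that obey the rules.

*Step 2. Comparing shifted digits.* Let $E\ne0$, $e=\nu_r(E)$ and $\delta=d_r(E)$. Suppose that
$$a_n=d_r(n)\ \text{ if }\nu_r(n)\le e,\qquad b_n=d_r(n+E)\ \text{ if }\nu_r(n+E)\le e.$$
We claim that all windows are regular with slope $\delta$, and that the $\delta$-good positions are those with $\nu_r(n)=\nu_r(n+E)=e$.

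There is no mismatch when $\nu_r(n)<e$. So let $n=r^ek$. If $k\equiv0\pmod r$, then $b_n=\delta$. If $k\equiv-\delta$, then $a_n=-\delta$. Neither kind of pair is $\delta$-good. Every other $k$ gives the good mismatch $(k,k+\delta)$.

A window with three exceptional positions would contain two with the same residue of $k$. It would then contain at least $r-2>6$ good positions between them, which is impossible. This proves the claim.

*Step 3. From a tiling to a pair.* Let $\tau$ have size $(h_p,h_q)$. Write $d_r^h(n)=d_r(n)$ if $\nu_r(n)<h$, and $d_r^h(n)=0$ otherwise. Write $\bar\nu_r(n)=\nu_r(n)$ if $\nu_r(n)<h_r$, and $\bar\nu_r(n)=0$ otherwise.

Let $u_n=v_n$ have residue $n$, digits $d_r^{h_r}(n)$, and tile $\tau(\bar\nu_p(n),\bar\nu_q(n))$. These are letters of $U$, and (R1) holds. The sequence is periodic if $\tau$ is finite.

Every $\lambda$-comparison pairs $u_n$ with $v_{\lambda(n+E)}$ for some $E$. Its digits are $a_n=d_r^{h_r}(n)$ and $b_n=d_r^{h}(n+E)$, where $h=h_r-\nu_r(\lambda)$.

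If $\nu_r(E)\ge h$, then $b_n=d_r^h(n)$. Mismatches then occur only when $\lambda=r$, $h_r$ is finite and $\nu_r(n)=h_r-1$. This is the exception in (R2), and no window is regular. If $\nu_r(E)<h$, all windows are regular by Step 2. Hence (R2) holds.

At a position covered by (R3), Step 2 applies to both primes and gives
$$\nu_r(\lambda(n+E))=\nu_r(n)+\nu_r(\lambda)<h_r.$$
So the two tiles are related by $H_\lambda$. This proves part 1.

*Step 4. Forcing one level of digits.* Fix $r$. A sequence $a\in\mathbb Z_r^{\mathbb Z}$ has *depth $h$ with origin $o$* if $a_{o+n}=d_r(n)$ whenever $\nu_r(n)<h$. Its *$h$-remainder* is $(a_{o+r^hk})_{k\in\mathbb Z}$. The origin may be moved by any multiple of $r^h$. If the $h$-remainder has depth $1$, then $a$ has depth $h+1$.

Suppose that $a$ has depth $1$. Suppose also that, at every relative shift of $a$ and $b$, each window is regular or has all $b$'s zero. We claim that $b$ has depth $1$ or is identically zero. The latter is impossible if all windows are regular.

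Take $0$ as the origin of $a$, and let $J$ be an interval of six positions. Call a shift $s\in\{0,\dots,r-1\}$ *suitable* if $n+s\not\equiv0$ and $n+s\not\equiv b_n$ for all $n\in J$. At least $r-12\ge5$ shifts are suitable. For each of them, the pairs $(n+s,b_n)$, $n\in J$, form a window.

Thus either $b$ vanishes on $J$, or there is a unique $c_J$ with $b_n=n+c_J\ne0$ at four or more positions of $J$. Adjacent intervals share five positions. So they fall under the same alternative, with the same constant in the second case. Hence either $b$ is identically zero, or one constant $c$ serves for all $J$.

In the second case, the slope for a suitable $s$ is $c-s$. Suppose that $n+c\ne0$ and $b_n\ne n+c$ for some $n\in J$. Then regularity forces $b_n=c-s$. This cannot hold for two suitable shifts. So $b$ has depth $1$, with origin $-c$.

*Step 5. Forcing all levels.* Let $(u,v)$ be compatible, and let $a,b$ be the sequences of $r$-digits of $u,v$. By (R1), $b$ has depth $1$, with an origin whose residue is divisible by $r$. Step 4, applied to the $1$-comparisons with the roles exchanged, shows that $a$ has depth $1$.

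Suppose that $a$ and $b$ have depth $h\ge1$, with origins $o$ and $o'$. The sequence $(b_{o'+rn})_n$ has depth $h-1$, and its $(h-1)$-remainder is the $h$-remainder of $b$. Compare it with $(a_{o+n})_n$ at shifts that are multiples of $r^{h-1}$. In these $r$-comparisons, the mismatches are exactly those between the $(h-1)$-remainder of $a$, which has depth $1$, and the $h$-remainder of $b$. Step 4 leaves two cases.

*Case 1:* The $h$-remainder of $b$ has depth $1$. Then $b$ has depth $h+1$. Apply Step 4 to the two $h$-remainders, using $1$-comparisons with the roles exchanged. It shows that $a$ has depth $h+1$, and the induction continues.

*Case 2:* The $h$-remainder of $b$ is zero. We stop and put $h_r=h$. By (R2), the tile of $u_{o+n}$ lies in $F_r$ whenever $\nu_r(n)=h_r-1$.

If Case 2 never occurs, put $h_r=\infty$. Then $u$ is not periodic. Indeed, for any $E\ge1$ and an origin $o$ of depth $\nu_r(E)+1$, we have $a_{o+E}=d_r(E)\ne d_r(2E)=a_{o+2E}$.

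*Step 6. From a pair to a tiling.* Let $k_r=h_r$ if $h_r$ is finite. Otherwise let $k_r$ be any positive integer. By the Chinese remainder theorem, there are origins $o$ for $u$ and $o'$ for $v$ that serve for both primes at depths $k_p,k_q$. For $n=p^iq^j$ with $i<k_p$ and $j<k_q$, let $\tau(i,j)$ be the tile of $u_{o+n}$. Let $\tau'(i,j)$ be the tile of $v_{o'+2n}$.

Suppose that $\nu_r(\lambda n)<k_r$ for both $r$. Consider the $\lambda$-comparison
$$(u_{o+k},\,v_{o'+\lambda(k+n)})_{k\in\mathbb Z}.$$
Step 2 applies with $E=n$, and the position $k=n$ is good for both primes. By (R3), the tiles of $u_{o+n}$ and $v_{o'+2\lambda n}$ are related by $H_\lambda$.

Taking $\lambda=1$ gives $\tau=\tau'$. Taking $\lambda=p,q$ gives the neighbour conditions. The conditions $I_r$ hold for $\tau'$ by the definition of $U$. For finite $h_r$, the condition $F_r$ holds for $\tau$ by Step 5. König's lemma now gives a tiling of size $(h_p,h_q)$. It is finite if $u$ is periodic. ∎

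### 5.2 A static attack that runs the checker

An attack language has no state. We store the state of the checker in the phase difference between the transmitted and received strings.

Number the states other than the alarm by $3,5,\dots,2k+1$, with $3$ the start state. Give the alarm the number $4$. Put
$$m=2k+7,\qquad\Lambda=40m,\qquad N=\{0,2\}\cup\{3,5,\dots,2k+1\}\subseteq\mathbb Z_m.$$
Then $m\ge9$, and the only two cyclically consecutive elements of $N$ are $2$ and $3$.

Let $X=\mathbb Z_m\times U\times U\times\{0,1\}$. The components of a symbol $x$ are its *phase* $\varphi(x)$, *upper letter*, *lower letter* and *bit*. A string is *proper* if its phases increase by one and its lower letter changes only at symbols of phase $0$. A *block* of a proper string is a factor with phases $0,\dots,m-1$.

For $x\in X$ and $y=y_1\cdots y_n$, define the *entry class* and *exit class* by
$$\alpha=\varphi(y_1)-\varphi(x),\qquad\beta=\varphi(y_n)-\varphi(x),$$
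both taken in $\{0,\dots,m-1\}$. The language $A_x$ consists of the strings $y$ with $1\le n\le\Lambda$ that satisfy at least one of the following rules.

- **(A1)** $y=x$.
- **(A2)** $y$ is not proper, or $\alpha\notin N$.
- **(A3)** $\beta\in\{2,3\}$.
- **(A4)** $\varphi(x)\ne0$, $n=1$, and $\alpha\in\{3,5,\dots,2k+1\}$.
- **(A5)** $\varphi(x)=0$, and the checker has a transition $(\alpha,e,e',\lambda,\beta)$ with $n=1+(2\lambda-1)m+\beta-\alpha$. Here $e$ is the upper letter of $x$, and $e'$ is the lower letter of $y_1$.

The lengths in (A5) lie between $2$ and $38m$. Let $A^\infty$ be the attack obtained by dropping the bound $\Lambda$ in (A2). Then $A$ is finite and $A^\infty$ is regular. Both are optional and have no deletable symbol.

We call the replacement of one symbol a *move*. Suppose that the input phases increase by one and the output is proper. A move by (A5), followed by $m-1$ moves by (A4), consumes $m$ input symbols. In the output, it leads from phase $\alpha$ of a block $J$ to phase $\beta$ of block $J+2\lambda$. These moves therefore execute one checker transition, with two output blocks for each position of the second head.

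Given a compatible pair $(u,v)$, define a *codeword* to be a string $x_0x_1\cdots$ of length divisible by $m$ in which $x_n$ has phase $n\bmod m$, upper letter $u_{\lfloor n/m\rfloor}$ and lower letter $v_{\lfloor n/(2m)\rfloor}$. Its bits are arbitrary.

**Lemma 2.** If $x$ and $z$ are codewords and $z\in A^\infty(x)$, then $z=x$.

*Proof:* Fix moves that turn $x$ into $z$, and one rule that justifies each move. Both strings are proper. So the exit class of each move is the entry class of the next. The first entry class and the last exit class are $0$.

Suppose that some exit class is outside $N$, and take the first such move. Rule (A2) is not used up to and including this move. So this move uses (A5) and enters the alarm.

Consider the maximal sequence of moves by (A4) and (A5) that ends there. Its first entry class is a checker state. It is therefore preceded by a move by (A3), and that class is the start state $3$. The sequence thus executes a run on $(u,v)$ from start to alarm, which contradicts compatibility.

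Hence all classes lie in $N$, and (A2) is never used. Among the other rules, only (A1) has exit class $0$, and its entry class is also $0$. Working backwards from the last move, we find that every move uses (A1). ∎

The next lemma applies to an arbitrary transmitted sequence.

**Lemma 3.** For every infinite sequence $\xi=\xi_0\xi_1\cdots$ over $X$, at least one of the following holds.

(a) For all large $n$, the set $A(\xi_0\cdots\xi_{n-1})$ contains every string of length between $5n$ and $10n$. Moreover, $A^\infty(\xi_0\cdots\xi_{n-1})$ contains every string of length at least $5n$.

(b) The phases of $\xi$ increase by one. Let $u_0,u_1,\dots$ be the upper letters at phase $0$. There is a sequence $v_0,v_1,\dots$ such that no checker run started at $(I,J)\in[n,2n]\times[2n,3n]$, for any $n\ge1$, reaches the alarm.

In case (b), a tiling exists. If in addition $\xi$ is ultimately periodic, a finite tiling exists.

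*Proof:* Let $\omega$ be an infinite sequence over $X$. Call a configuration $(i,j)$ *reachable* if
$$\omega_0\cdots\omega_{j-1}\in A(\xi_0\cdots\xi_{i-1}).$$
Its *class* is $\varphi(\omega_j)-\varphi(\xi_i)$. Call it *open* if its class is outside $N$ or $\omega_j\omega_{j+1}$ is not proper.

By (A2), an open configuration allows moves of all lengths $2,\dots,\Lambda$. Also, one of any three configurations $(i,j),(i,j+1),(i,j+2)$ is open, because $N$ contains no three consecutive classes.

*Case 1: For every $\omega$, some open configuration is reachable.* That a given configuration is open and reachable depends only on a finite prefix of $\omega$. By compactness, there is such a configuration $(i,j)$ with $i$ and $j$ bounded independently of $\omega$.

From it, all $(i+1,j')$ with $j+2\le j'\le j+\Lambda$ are reachable. In general, suppose that an interval $[l,h]$ of at least three output positions is reachable at some time. Its open positions make $[l+4,h+\Lambda-2]$ reachable at the next time. So at time $n>i$, all positions in
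$$[\,j+4(n-i),\ j+(\Lambda-2)(n-i)\,]$$
are reachable. This interval contains $[5n,10n]$ for large $n$, uniformly in $\omega$. For $A^\infty$, the same argument has no upper endpoint. Every string is a prefix of some $\omega$, so (a) holds.

*Case 2: For some $\omega$, no open configuration is reachable.* Let $(i,j)$ be reachable. Then $\omega_j\cdots\omega_{j+m}$ is proper. Otherwise (A2) would allow moves of lengths $m+1$, $m+2$ and $m+3$, and one of them would reach an open configuration.

So (A3) allows two moves of length at most $m$, with exit classes $2$ and $3$. Repeating such moves from $(0,0)$ shows that all of $\omega$ is proper. It also shows that some configuration is reachable at every time $i$.

Write $\varphi(\xi_{i+1})=\varphi(\xi_i)+1+e$. The two moves lead to configurations of classes $2-e$ and $3-e$. Both must lie in $N$, so $e=0$. Thus the phases of $\xi$ increase by one.

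Let $i_0,j_0<m$ be the first positions of phase $0$ in $\xi$ and $\omega$. Number the blocks of $\omega$ from $0$, and let $v_J$ be the lower letter of block $2J$.

One move of length at most $m$ leads from $(0,0)$ to class $3$. Further moves by (A3), of lengths $1$ and $m+1$, keep that class. Hence every $(i,j)$ of class $3$ with
$$i+m\le j\le(i-1)(m+1)$$
is reachable. For $(I,J)\in[n,2n]\times[2n,3n]$, take $i=i_0+Im$ and $j=j_0+2Jm+3$. This configuration has class $3$. Since $m\ge9$,
$$i+m\le4nm\le j\le8nm\le(i-1)(m+1),$$
so it is reachable.

Rules (A4) and (A5) can now follow any checker run started at $(I,J)$. An alarm would give a reachable configuration of class $4$, which is open. This proves (b).

Finally, assume (b). Centre the factors $u_n\cdots u_{2n}$ and $v_{2n}\cdots v_{3n}$ at their midpoints, and pass to a convergent subsequence as $n\to\infty$. The limit is a compatible pair. Its first sequence is periodic if $\xi$ is ultimately periodic. Lemma 1 completes the proof. ∎

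### 5.3 Undecidability and noncomputable coordinators

**Theorem 5.** Fix $G$ and $K$ satisfying Assumption 1, with unbounded alternation. The following problems are undecidable, even for optional attacks with no deletable symbol.

1. Given a finite link attack, does some finite-state scheme achieve $K$?
2. Given a finite link attack, does some bounded scheme achieve $K$?
3. Given a regular link attack, does any scheme achieve $K$?

*Proof:* Construct $A$ and $A^\infty$ from a tiling system. We prove that the answer to problem 1 for $A$ is yes if and only if a finite tiling exists. We also prove that the answers to problem 2 for $A$ and problem 3 for $A^\infty$ are yes if and only if a tiling exists. The theorem then follows from (T1) and (T2).

(IF) Take a compatible pair from Lemma 1. Let $\mathcal S$ be any monolithic supervisor, with $\ell$ controls. Choose a positive multiple $M$ of $m$ with $2^M\ge\ell$. At each observation, the coordinator sends the next $M$ symbols of a codeword, with bits that name the current control.

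A site checks whether the link symbols received so far form a codeword of positive length divisible by $M$. If so, it applies the control named by the last $M$ bits. By Lemma 2, a received codeword is the one that was sent, under both $A$ and $A^\infty$. So the scheme is faithful and bounded, and it recovers $\mathcal S$.

If the tiling is finite, the pair can be chosen periodic. The scheme is then finite-state whenever $\mathcal S$ is. Taking a finite-state supervisor that achieves $K$ proves this direction.

(ONLY IF) Suppose that a scheme achieves $K$. Let $B$ denote the attack in question, $A$ or $A^\infty$. Take $i,c,s,s',s''$ from (4). Let $x_n$ and $x_n'$ be the strings sent to site $i$, after $s$, during $(s's'')^n$ and $(s's'')^ns'$, respectively.

The corresponding sets of views are $V_i(s)B(x_n)$ and $V_i(s)B(x_n')$. Only site $i$ can disable $c$. Hence
$$B(x_n)\not\subseteq\bigcup_kB(x_k')\qquad\text{for all }n.\tag{5}$$
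In particular, $x_n\ne x_n'$. So these strings are prefixes of one infinite sequence $\xi$, and their lengths tend to infinity.

Suppose that Lemma 3(a) holds for $\xi$. In problem 3, a single set $B(x_k')$ contains all sufficiently long strings. In problems 1 and 2, successive lengths $|x_k'|$ differ by a bounded amount. The intervals $[5|x_k'|,10|x_k'|]$ therefore cover all large integers.

In each case, the right side of (5) contains all sufficiently long strings. Every string in $B(x_n)$ has length at least $|x_n|$, so (5) fails for large $n$.

Thus Lemma 3(b) holds, and a tiling exists. If the scheme is finite-state, then $\xi$ is ultimately periodic and a finite tiling exists. ∎

Theorems 4 and 5 together give the dichotomy. The (IF) part holds for all plants, so it is also undecidable whether a finite attack satisfies the condition of Theorem 2. The next theorem shows that even a solvable instance may have no solution that can be programmed.

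**Theorem 6.** There is an optional regular link attack with the following properties.

1. Every supervisor of every plant is recovered by a faithful bounded scheme.
2. If $G$ and $K$ satisfy Assumption 1 and $K$ has unbounded alternation, then no scheme with a computable coordinator achieves $K$.

*Proof:* Take $A^\infty$ for the tiling system in (T3). Part 1 is the (IF) part of Theorem 5.

Suppose that part 2 fails. The (ONLY IF) part gives a computable sequence $\xi$ satisfying Lemma 3(b). Let $\bar u$ be its sequence of upper letters at phase $0$. We compute a tiling from $\bar u$.

First consider any compatible pair $(u,v)$. Since $F_p=F_q=\emptyset$, Step 5 of Lemma 1 shows that $u$ has every depth for both primes. Fix $k$ and a position $i$. Find the first $o\in[i,i+(pq)^k)$ such that, for both $r$, the $r$-digit of $u_{o+n}$ is $d_r(n)$ whenever $0<n<(pq)^k$ and $\nu_r(n)<k$. Let $\tau_k[i]$ be the $k\times k$ array of tiles at positions $o+p^aq^b$, with $0\le a,b<k$.

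The interval contains an origin of depth $k$ for both primes. Only such an origin passes the test, since a displacement $E$ with $\nu_r(E)<k$ produces the good mismatches of Step 2.

By Step 6, $\tau_k[i]$ obeys the neighbour conditions and the conditions $I_p,I_q$. It equals the array $\tau'$ read from $v$, so it does not depend on $i$. Hence the following property holds at every $i$:

> $(\ast_k)$ The arrays $\tau_k[i]$, $\tau_k[i+1]$ and the $k\times k$ corner of $\tau_{k+1}[i]$ are defined and equal, and they obey these conditions.

This property depends on a finite window of $u$, of computable size. By compactness, there is a radius $R$ with the following property. Whenever two words of length $2R+1$ admit no run to the alarm, the first satisfies $(\ast_k)$ at its centre. Such an $R$ can be found by exhaustive search.

Now let $i\ge3R$, and apply Lemma 3(b) with $n=i-R$. It shows that $\bar u$ satisfies $(\ast_k)$ at $i$. Thus the arrays $\tau_k[i]$ of $\bar u$ are constant from a computable index on, and their final values extend one another as $k$ grows. Their union is a computable tiling, which contradicts (T3). ∎

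## 6 Illustrative Examples

Both examples use the counter plant of order $2$. It has two states and satisfies Assumption 1. The event $c_0$ is required after $t^{2n}$ and forbidden after $t^{2n+1}$, so Theorems 5 and 6 apply to it.

### 6.1 Forwarding fails but coding succeeds

Let $X=\{a,b\}$, $A_a=\{a,aa\}$ and $A_b=\{\varepsilon,a,b,bb\}$. Forwarding $t$ as $a$ violates (3), because $A(a^2)\subseteq A(a)\cup A(a^3)$. Forwarding it as $b$ also violates (3), because $A(\varepsilon)\subseteq A(b)$.

Theorem 3 applies with $f=b$ and $(N_0,N_1,N_2)=(1,4,10)$. The coordinator sends $a^{10}ba$ when the count is even and $a^{10}ba^4$ when it is odd. Site 2 enables $c_0$ after the suffix $ba$ and $c_1$ after the suffix $ba^4$. The attacker can spoil a message, but cannot turn it into the other one.

### 6.2 Messages may have to grow

Let $X=\{a\}$ and $A_a=\{a,aa\}$. A solution exists by Theorem 1.

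For a bounded solution, (3) implies that the lengths $|x_k|$ with $k$ odd tend to infinity, and they have bounded gaps. The intervals $[|x_k|,2|x_k|]$ then cover all large integers, so (3) fails for large even $n$. Hence no bounded solution exists. This also shows that Corollary 1 needs two symbols.

## 7 Conclusion

We have studied when coding over statically attacked one-way links restores the large language of the monolithic closed loop. For edit attacks on at least two symbols, finite-state recovery for all plants requires exactly that some symbol cannot be deleted. For general finite attacks with a non-deletable symbol, each fixed control problem satisfying Assumption 1 either always has a finite-state solution or has an undecidable existence problem. A graph test on the plant and specification tells which case holds. Two-way links, delays, and guarantees that required events stay enabled under every attack are not covered by these results.
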